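# Ironing the Reversed Reserve: Priority Lotteries and Holdback under Scalable Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator wants to serve users who can post only limited commitments while keeping out a lower-value entrant that can open many accounts. For one unit and a known number of users, Odahara (2026) found the best rule among those that inspect only the strongest rival and serve only the highest commitment. We solve a larger problem. The operator has $k$ units, ranks accounts by independent random scores, inspects the $L\ge k$ best-ranked rivals of each account, and may reassign refused units. Taking $L=\infty$ admits all anonymous rules. Users have a common value and i.i.d. capacities, follow a common independently randomized policy, and may hold several accounts. Their number may have any ultra-log-concave law, such as a constant, binomial, or Poisson law. The optimum pools commitments into intervals, orders each pool by a weighted lottery, and applies two likelihood-ratio cutoffs. It supports an equilibrium in which users commit fully through one account and the entrant stays out. In the original model, still with $L=1$, it strictly beats the earlier optimum whenever capacities have a bounded density. With uniform capacities and entrant value $v_D>1$, the surplus ratio tends to $v_D/(1+\ln v_D)$ as the market grows.

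## 1 Introduction

A forfeitable deposit can deter a reseller from competing for a ticket or a compute slot, but it also burdens the people the operator hopes to serve. Odahara (2026) showed how to make that burden small. An entrant faces all of the intended users, whereas an intended user faces only the others, so a strong rival is evidence of entry. The best local rule forfeits a commitment when the strongest rival is high and refuses service when it is higher still.

That theorem takes the ranking as given: only the highest commitment may be served. This is costly. Large commitments then buy much more access per unit of exposure than small ones. Deterring an entrant from posting them requires forfeiture even on weak evidence, while the exposure of small commitments goes largely unused. A lottery moves access toward the commitments at which deterrence is cheap.

A lottery also creates two difficulties. The ranking determines which rivals are observed, so it changes the evidence as well as the allocation. In addition, a lottery can reward a participant for dividing one commitment among several accounts. We resolve both difficulties and obtain the exact optimum.

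**Contributions.** First, Theorem 4 solves the joint design of ranking, allocation, and retention for any number of units, any inspection depth $L\ge k$, and any ultra-log-concave population law. The comparison includes fallback allocation and multiple-account policies, and at $L=\infty$ it includes all anonymous rules. Under the optimal rule, splitting a commitment never helps an intended user, whatever the others submit.

Second, we determine exactly when the earlier rule remains optimal at depth one. It never does if capacities have a bounded density, and its loss can be an arbitrarily large factor. With $K$ users and uniform capacities, holdback becomes necessary for deterrence when $v_D>(K+1)/2$, rather than when $v_D>1$.

Third, we evaluate the use of account counts. Under a Poisson population, inspecting $k$ rivals is as good as inspecting all of them. For one unit, we give a necessary and sufficient condition for an anonymous rule to attain the first best.

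**Scope and interpretation.** We keep the objective of Odahara (2026), namely intended users' value net of retained burdens, subject to non-entry. We also keep risk neutrality, a common user value, simultaneous moves, and a common independently randomized user policy. The earlier theorem is correct within its class; our gains come from enlarging that class. Non-entry is a weak best response, equilibrium need not be unique, and participation is rational in the interim sense only. A small account can occasionally draw a high rank and harm its rivals, and we do not model spite. The pools and weights need not have closed forms. We do not solve the problem for population laws that are not ultra-log-concave.

**Relation to prior work.** The closest result is Theorem 2 of Odahara (2026). We take from that paper the model, the three treatment bands, the pointwise dual certificate, and the idea of bounding an entrant's portfolio by deleting accounts. Its multipliers are chosen separately for each commitment. We show that freeing the ranking amounts exactly to requiring those multipliers to be monotone.

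The resulting pooling is a form of ironing (Myerson, 1981; Toikka, 2011), or isotonic optimization (Barlow and Brunk, 1972). Its constraints are majorization inequalities of the kind studied by Border (1991) and Kleiner, Moldovanu, and Strack (2021). Randomization is known to help with limited budgets (Che, Gale, and Kim, 2013) and limited penalties (Mylovanov and Zapechelnyuk, 2017).

For finitely many types, Dughmi, Kempe, and Qiang (2018) implement feasible interim allocations by tiers of independent random scores. Aldous and Kolesnik (2018) discuss an analogous fact for Bradley–Terry weights. Our lottery lemma is a continuum variant that also controls how weights grow with commitments.

Among studies of false names, Pan et al. (2024) construct a Bayesian Sybil-proof lottery, and Li, Wang, and Cartlidge (2026) characterize Sybil-proof power contests with partial forfeiture. Zeng (2025) studies shill bidding in revenue-maximizing auctions with a random population. Our objective instead treats every retained payment as a loss. We model population uncertainty as in McAfee and McMillan (1987) and Myerson (1998).

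## 2 Model and Priority Rule Class

There are $k\ge1$ identical units and $N$ intended users. The number $N$ has law $\pi$, mean $\bar n$, and generating function $G(t)=\sum_n\pi_nt^n$. We assume $\mathbb P(N>k)>0$. We also assume that $\pi$ is *ultra-log-concave*: the sequence $w_n=n!\,\pi_n$ is supported on an interval and satisfies $w_n^2\ge w_{n-1}w_{n+1}$. This covers constants, Poisson laws, and finite sums of independent Bernoulli variables, and it makes $G$ entire. Let $M\le\infty$ be the top of the support.

Users' capacities are independent of one another and of $N$. They have a continuous, strictly increasing CDF $F$ on $[0,1]$, with $F(0)=0$ and inverse $Q$. A user values one unit at $v_C$. The entrant values each unit at $v_D\in(0,v_C)$. Put $\gamma=v_C/v_D$.

**Timing.** Each user learns her own capacity $\kappa$, and nobody observes $N$. All participants then simultaneously submit *portfolios*. A portfolio is a finite, possibly empty, list of accounts with commitments in $[0,1]$. A user's commitments must total at most $\kappa$. The entrant's total is unrestricted. Ownership of accounts is hidden.

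**Rules of depth $L$.** Fix $L\in\{k,k+1,\dots,\infty\}$. A rule consists of the following measurable ingredients.

1. An account with commitment $a$ independently draws a score in $[0,1]$ from a CDF $H(\cdot\mid a)$. Accounts are ranked by score, with independent uniform tags breaking ties.
2. The operator draws a common coin $\eta$, uniform on $[0,1]$.
3. Each account receives an allocation $x\in[0,1]$ and a retained burden $r\in[0,a]$. These are common functions of $\eta$ and of the commitments, scores, and tags of the account and its $L$ best-ranked rivals. If there are fewer than $L$ rivals, all are used.
4. Allocations total at most $k$, and only the $L$ best-ranked accounts can be served.

The last restriction is natural. A lower-ranked account could be duplicated arbitrarily often without changing what any copy sees, so serving it would exceed the supply.

A user receives $v_C\min\{1,\sum x\}-\sum r$, and the entrant receives $v_D\sum x-\sum r$. The sums run over the participant's own accounts.

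With $N\equiv K$, $k=L=1$, and scores equal to commitments, this class contains all the local rules of Odahara (2026). With $L=\infty$, treatment may depend on the entire anonymous profile, including the number of accounts.

**Designated profile.** In the designated profile, every user submits one account with commitment $\kappa$, and the entrant submits nothing.

**Congestion.** The entrant faces $n$ users with probability $\pi_n$. A user faces $n$ other users with probability $(n+1)\pi_{n+1}/\bar n$. Write $\mathbb P_D$ and $\mathbb P_C$ for these two laws when rivals have independent uniform scores. The expectation of a sum over users is then $\bar n$ times the $\mathbb P_C$-expectation of one term.

Given $n$ rival scores, put $j=\min\{n,L\}$. Let $t$ be the $L$th highest score if $n\ge L$, and let $t=0$ otherwise. Define the *congestion*

$$
\ell=\bar n\,\frac{G^{(j)}(t)}{G^{(j+1)}(t)}. \tag{1}
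$$

We set $\ell=\infty$ if $j\ge M$. We set $\ell=0$ if $j<M$ and the numerator vanishes.

**Lemma 1 (Congestion is a likelihood ratio).** *We have $\mathbb P_C(\ell=\infty)=0$. For every bounded function $g$ of $\eta$ and the $L$ highest rival scores,*

$$
\mathbb E_D[g;\ \ell<\infty]=\mathbb E_C[\ell g].
$$

*This remains true if rivals carry i.i.d. pairs (score, record) and $g$ also reads the records of those $L$ rivals. Adding a rival never lowers $\ell$.*

Lemmas 1–3 are proved in the technical appendix.

## 3 The Optimal Rule: Pooled Priority and Holdback

A *policy* assigns to each capacity a distribution over feasible portfolios, and users follow it independently. A rule and a policy form an *admissible pair* if no entrant portfolio has positive expected payoff. The designer's value is

$$
V_L=\sup_{\text{admissible pairs of depth }L}\ \mathbb E\Big[\sum_{i=1}^N\text{payoff of user }i\Big], \tag{2}
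$$

evaluated with the entrant absent. We do not impose users' incentive constraints in (2). The solution will satisfy them anyway.

**Why there are three bands.** Consider a participant whose allocation $X\in[0,1]$ and burden $R\in[0,a]$ depend on the rivals only as in Lemma 1. Put $U_C=\mathbb E_C[v_CX-R]$ and $U_D=\mathbb E_D[v_DX-R]$. For $\lambda\ge0$,

$$
\begin{aligned}
U_C-\lambda U_D
&=\mathbb E_C\big[(v_C-\lambda v_D\ell)X+(\lambda\ell-1)R\big]+\lambda\,\mathbb E_D[R-v_DX;\ \ell=\infty]\\
&\le \mathbb E_C\big[(v_C-\lambda v_D\ell)_+X\big]+a\,\Delta(\lambda),
\end{aligned} \tag{3}
$$

where

$$
\Delta(\lambda)=\mathbb E_C(\lambda\ell-1)_++\lambda\,\mathbb P_D(\ell=\infty).
$$

With $q=1/\lambda$, the coefficients call for retention when $\ell>q$ and for refusal of service when $\ell>\gamma q$.

Let $\mathcal E(s)$ be the event that fewer than $k$ rival scores are at least $s$. Define

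$$
\Gamma(\lambda,s)=\mathbb E_C\big[(v_C-\lambda v_D\ell)_+;\ \mathcal E(s)\big].
$$

For a multiplier schedule $\lambda:(0,1)\to[0,\infty)$, the dual objective is

$$
J(\lambda)=\bar n\int_0^1\big[\Gamma(\lambda(u),u)+Q(u)\,\Delta(\lambda(u))\big]\,du. \tag{4}
$$

**Cutoffs.** Congestion can have atoms, so we use the coin to make cutoffs act continuously. Let $\nu$ be the equal mixture of three laws on $[0,\infty]$: the $\mathbb P_D$-law of $\ell$, the $\mathbb P_D$-law of $\ell/\gamma$, and the unit exponential law. Put

$$
I(z,\eta)=\nu[0,z)+\eta\,\nu\{z\},\qquad I_R=I(\ell,\eta),\qquad I_X=I(\ell/\gamma,\eta).
$$

If $Z\sim\nu$ is independent of $\eta$, then $I(Z,\eta)$ is uniform on $[0,1]$; this is the distributional transform (Rüschendorf, 2009). Hence $I_R$ and $I_X$ have densities bounded by $3$ under $\mathbb P_D$.

The measure $\nu$ has full support, and $\nu\{0\}=0$ by Lemma 1. Each *leniency level* $y\in(0,1]$ therefore determines a unique $q(y)\in(0,\infty]$ with $\nu[0,q(y))\le y\le\nu[0,q(y)]$. It satisfies

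$$
z<q(y)\ \Longrightarrow\ I(z,\eta)<y,\qquad z>q(y)\ \Longrightarrow\ I(z,\eta)>y. \tag{5}
$$

For real $y$, define

$$
\xi(y,s)=\mathbb P_D(I_X\le y,\ \mathcal E(s)),\qquad \rho(y)=\mathbb P_D(I_R>y),\qquad h(y,u)=v_D\,\xi(y,u)-Q(u)\rho(y).
$$

These functions are continuous. The function $\xi$ is nondecreasing in both arguments and $\rho$ is nonincreasing. The number $h(y,u)$ is the entrant's payoff from commitment $Q(u)$ at score $u$ and leniency $y$.

**Pools.** For a nondecreasing schedule $y:(0,1)\to(0,1]$, put

$$
A(u)=\int_u^1h(y(s),s)\,ds.
$$

Call the schedule *balanced* if $A\ge0$, $A(0)=0$, and $y$ is constant on each component of the open set $\{A>0\}$. These components are the *pools*. Extend the schedule by $y(0)=0$ and $y(1)=y(1-)$.

**Lemma 2 (Ironing).** *A balanced schedule exists. Any minimizer of $\int_0^1\int_0^{y(u)}h(z,u)\,dz\,du$ over nondecreasing $y:(0,1)\to[0,1]$ is balanced.*

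On each pool the entrant breaks even on average. The next lemma makes it break even at every commitment. Write $S_a$ for a score drawn from $H(\cdot\mid a)$.

**Lemma 3 (Priority lottery).** *For every balanced schedule there are score distributions with the following properties.*

1. *Let $0<a<1$. If $F(a)$ lies in no pool, then $S_a=F(a)$. If $F(a)$ lies in a pool $P$, then $H(s\mid a)=B_P(s)^{\psi(a)}$. Here $B_P$ is a continuous, strictly increasing CDF on $P$, and $\psi(a)/a$ is positive and nondecreasing within the pool.*
2. *If $a\sim F$, then $S_a$ is uniform on $[0,1]$.*
3. *$v_D\,\mathbb E\,\xi(y(F(a)),S_a)=a\,\rho(y(F(a)))$ for every $a\in[0,1]$.*
4. *$H(s\mid a')\le H(s\mid a)^{a'/a}$ for all $s$ and all $0<a<a'\le1$.*

Thus higher pools precede lower ones. Within a pool, an account comes first with probability proportional to its weight $\psi(a)$. The candidate rule uses these scores and treats an account with commitment $a$ and score $s$ by

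$$
r^*=a\,\mathbf 1\{I_R>y(F(a))\},\qquad x^*=\mathbf 1\{a>0,\ \mathcal E(s),\ I_X\le y(F(a))\}. \tag{6}
$$

It serves at most $k$ accounts and never passes a refused unit down the ranking.

**Theorem 4 (Optimal priority and holdback).** *Under the assumptions of Section 2, for every $L\in\{k,k+1,\dots,\infty\}$,*

$$
V_L=\min\big\{J(\lambda):\ \lambda:(0,1)\to[0,\infty)\text{ nonincreasing}\big\}. \tag{7}
$$

*For any balanced schedule, rule (6) with the designated profile attains $V_L$, and $\lambda^*(u)=1/q(y(u))$ attains the minimum. The designated profile is a Bayesian Nash equilibrium of this rule. Specifically, no entrant portfolio earns a positive expected payoff. A user of any capacity $\kappa$ weakly prefers one account of size $\kappa$ to every feasible portfolio, and strictly prefers it to every portfolio with a smaller total.*

*Proof sketch.* Proposition 7 below bounds every admissible pair by $J(\lambda)$ whenever $\lambda$ is nonincreasing. Rule (6) maximizes the Lagrangian (3) at $\lambda^*$, and its lottery moves scores only within intervals on which $\lambda^*$ is constant. Its surplus is therefore $J(\lambda^*)$. Proposition 8 reduces deviations to single accounts, and (3) shows that a larger commitment is better. The complete proof is in Section S.4. ∎

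**Comparison with highest-commitment priority.** Call the following case the *original model*: $N\equiv K\ge2$, $k=1$, $v_C>1$, and $F$ has an almost everywhere positive density. Theorem 2 of Odahara (2026) identifies the best local rule in that model. Against strongest rival $m$, it retains $a$ when $F(m)\ge q_R(a)$ and serves when $F(m)<\min\{F(a),\gamma q_R(a)\}$, where

$$
q_R(a)^K=\max\Big\{1-\frac{v_DF(a)^K}{a},\ \frac{a}{a+v_D\gamma^K}\Big\}. \tag{8}
$$

The entrant earns zero at every commitment. Let $V^{\rm loc}$ be this rule's surplus.

**Corollary 5 (When a lottery strictly helps).** *In the original model, $V_1\ge V^{\rm loc}$, with equality if and only if $q_R$ is nondecreasing. If $F$ has a bounded density near zero, then $V_1>V^{\rm loc}$.*

*Proof.* Here $\ell=Kt/(K-1)$. Put $\lambda_0(u)=(K-1)/(Kq_R(Q(u)))$. Among treatments at commitment $Q(u)$ that serve only on $\mathcal E(u)$, the local rule maximizes $U_C-\lambda U_D$ when $\lambda=\lambda_0(u)$. It does so for no other $\lambda$, since its retention cutoff is interior and would have to move.

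Because the local rule has $U_D=0$, it follows that $\lambda_0(u)$ uniquely minimizes the integrand of (4) and that $V^{\rm loc}=J(\lambda_0)$. The minimum in (7) is attained and $\lambda_0$ is continuous. Equality therefore holds exactly when $\lambda_0$ is nonincreasing.

A bounded density near zero gives $F(a)^K/a\to0$. Then $q_R(0+)=1>q_R(1)$, so $q_R$ is not nondecreasing. ∎

**Proposition 6 (The uniform benchmark).** *In the original model, let $F(a)=a$ and $L=1$, and put $\theta=2v_D/(K+1)$.*

1. *If $\theta+\gamma^{-K}\le1$, an optimal rule has a single pool and allocates almost surely. Its surplus is*
$$
V_1=v_C-\frac K2\Big[1-(1-\theta)^{(K-1)/K}\Big].
$$
2. *If $\theta+\gamma^{-K}>1$, every optimal pair withholds the unit with positive probability.*
3. *An admissible pair that allocates almost surely exists if and only if $\theta\le1$.*
4. *For fixed $1<v_D<v_C$,*
$$
\lim_{K\to\infty}\frac{V_1}{V^{\rm loc}}=\frac{v_D}{1+\ln v_D}.
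$$

The proof is in Section S.5. For local rules, Odahara (2026) finds that holdback is optimal when $v_D+\gamma^{-K}>1$ and necessary when $v_D>1$. So holdback can still be optimal before it is necessary, but both thresholds rise.

For $K=2$ and $v_C=1.5$, the first threshold moves from $0.75$ to $3(\sqrt5-1)/4\approx0.927$. At $v_D=0.9$, the local optimum withholds with positive probability and yields about $1.115$. The lottery allocates almost surely and yields $0.5+\sqrt{0.4}\approx1.132$.

## 4 Joint-Design Bound and Robustness

The upper bound rests on one observation. All participants who can be served face the same congestion. It is therefore best to rank first those whose entrant constraints carry the smallest multipliers.

**Proposition 7 (Joint-design bound).** *Every admissible pair of depth $L$ has surplus at most $J(\lambda)$, for every nonincreasing $\lambda:(0,1)\to[0,\infty)$.*

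*Proof.* *Step 1: rank users instead of accounts.* A user's *record* lists her capacity and the commitments, scores, and tags of her accounts. Her *key* is her lexicographically largest (score, tag) pair. If she submits nothing, give her score $-1$ and a fresh uniform tag.

Keys are i.i.d. and atomless. Let $S$ be the conditional probability, given her key, that an independent key lies below it. Exchangeability gives $\mathbb ES^m=1/(m+1)$ for all $m$, so $S$ is uniform. Ranking users by $S$ agrees almost surely with ranking them by key. Her capacity quantile $U=F(\kappa)$ is also uniform. For the rest of the proof, compute congestion from the rival users' values of $S$.

An account owned by a rival outside her $L$ best rival users is outranked by the best accounts of those $L$ users. None of her accounts sees it. Her totals $X=\min\{1,\sum x\}$ and $R=\sum r\le Q(U)$ therefore depend only on $\eta$, her record, and the records of her $L$ best rival users. Similarly, $X=0$ unless she is among the $L$ best users.

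*Step 2: apply the entrant's constraint.* The entrant can copy the policy of capacity $Q(u)$. Admissibility gives $\mathbb E_D[v_DX-R\mid U=u]\le0$. Apply (3) with multiplier $\lambda(u)$ and integrate over $u$. Surplus is at most

$$
\mathbb E\sum_{i=1}^N\big(v_C-\lambda(U_i)v_D\ell_i\big)_+X_i+\bar n\int_0^1Q(u)\Delta(\lambda(u))\,du. \tag{9}
$$

*Step 3: rearrange.* Let $t^*$ be the $(L+1)$st highest $S_i$ if $N>L$, and let $t^*=0$ otherwise. Condition on $(N,t^*)$. The best $\min\{N,L\}$ users all face the same congestion $\ell^*$, which is determined by $(N,t^*)$. Listed in random order, their pairs $(U_i,S_i)$ are i.i.d. with the law of $(U,S)$ given $S>t^*$.

The function $\phi(u)=(v_C-\lambda(u)v_D\ell^*)_+$ is nondecreasing. Since $0\le X_i\le1$ and $\sum X_i\le k$, the sum in (9) is at most the sum of the $k$ largest values $\phi(U_i)$ among these users. If there are fewer than $k$ of them, we sum all the values.

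For each fixed $t^*$,

$$
\mathbb P(U>u\mid S>t^*)\le\min\Big\{1,\frac{1-u}{1-t^*}\Big\}=\mathbb P(S>u\mid S>t^*).
$$

By conditional independence, replacing every $U_i$ with $S_i$ weakly raises the expected sum of the $k$ largest values. After this replacement, the sum runs over the users with the $k$ highest scores. Its unconditional expectation is $\bar n\int_0^1\Gamma(\lambda(s),s)\,ds$. Substituting in (9) gives $J(\lambda)$. ∎

**False-name portfolios.** The entrant and the users need different arguments. The entrant's total may exceed the cap on one account, so its accounts cannot always be merged. A user earns a positive rent from an account, so hers cannot be bounded by zero one at a time.

**Proposition 8 (Splitting does not pay).** *Under rule (6):*

1. *Against the designated profile, every entrant portfolio has expected payoff at most zero.*
2. *Against any list of other accounts, a user weakly prefers a single account of size $a\le1$ to any portfolio with total $a$.*

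*Proof.* By Lemma 1, deleting a rival weakly lowers $I_R$ and $I_X$. It also preserves the event $\mathcal E(s)$. Each entrant account therefore does weakly better when the entrant's other accounts are deleted. On its own it earns zero in expectation, by parts 2 and 3 of Lemma 3. Summing over accounts proves the first claim.

The second claim is trivial if $a=0$. Otherwise, let $a_1,\dots,a_m$ be the positive commitments in the portfolio. Part 4 of Lemma 3 gives

$$
H(s\mid a)=\prod_iH(s\mid a)^{a_i/a}\le\prod_iH(s\mid a_i).
$$

We can thus couple the draws so that $S_a\ge\max_iS_{a_i}$, keeping the coin and the other participants' scores fixed. The merged account then has a weakly higher score, weakly higher leniency, and weakly lower congestion than each piece. If any piece is served, so is the merged account. If the merged account forfeits its commitment, so does every piece. Merging therefore weakly raises the user's payoff in every state. ∎

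**What account counts are worth.** Because Theorem 4 includes $L=\infty$, it can test whether a restriction on information is costly.

**Corollary 9 (Poisson populations).** *If $N$ is Poisson, the optimal rule of depth $k$ is optimal among all anonymous rules. With $Y_u$ Poisson of mean $\bar n(1-u)$,*

$$
V_k=V_\infty=(v_C-v_D)\min_{0\le u\le1}\Big\{\frac{\bar n}{v_D}\int_0^uQ(s)\,ds+\mathbb E\min\{k,Y_u\}\Big\}.
$$

*Proof.* Equation (1) gives $\ell\equiv1$, which is the environmental equivalence of Myerson (1998). Hence $J$ does not depend on $L$. We have $\Delta(\lambda)=(\lambda-1)_+$ and $\Gamma(\lambda,s)=(v_C-\lambda v_D)_+\mathbb P_C(\mathcal E(s))$.

Clipping $\lambda$ to $[1,\gamma]$ weakly lowers $J$, and $J$ is affine on schedules with that range. Every nonincreasing such schedule is, almost everywhere, a mixture of steps equal to $\gamma$ below some $u$ and to $1$ above it. Evaluating $J$ at a step gives the formula, since $\bar n\int_u^1\mathbb P_C(\mathcal E(s))\,ds=\mathbb E\min\{k,Y_u\}$. ∎

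**Corollary 10 (The first-best boundary).** *Let $k=1$, and put $\pi_\infty=0$. Then $V_\infty$ equals the first-best surplus $v_C\,\mathbb P(N\ge1)$ if and only if*

$$
v_D\sum_{n<M}\pi_n\frac{u^{n+1}}{n+1}\le\pi_M\int_0^uQ(s)\,ds\qquad\text{for all }u\in[0,1]. \tag{10}
$$

*Proof.* The first-best surplus is $J(0)$. The integrand of (4) is convex and uniformly Lipschitz in $\lambda$. By Lemma 1, its right derivative at zero is

$$
g(u)=\pi_MQ(u)-v_D\sum_{n<M}\pi_nu^n.
$$

Condition (10) says that $\int_0^ug\ge0$ for all $u$. If it fails at $u$, then $J(\epsilon\mathbf 1_{(0,u]})<J(0)$ for small $\epsilon>0$.

If it holds, every bounded nonincreasing $\lambda\ge0$ satisfies $J(\lambda)\ge J(0)+\bar n\int\lambda g\ge J(0)$. Truncation extends this to unbounded $\lambda$, using bounded convergence for $\Gamma$ and monotone convergence for $\Delta$. ∎

For example, let $N=K$ with probability $p\in(0,1)$ and $N=K+1$ otherwise. The appendix of Odahara (2026) shows that rules serving only the highest commitment miss the first best when $pv_D>1-p$. With uniform capacities, (10) shows that anonymous rules attain it exactly when $pv_D\le(1-p)(K+1)/2$.

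## 5 Conclusion

When the operator designs the ranking as well as the treatment, the optimal multipliers can be taken monotone in the commitment. Weighted lotteries carry out the required pooling, and their weights grow fast enough that splitting does not pay. The three bands of the local theory persist at every inspection depth, and fallback allocation adds nothing. These conclusions assume a common user value, a common independent policy, and an ultra-log-concave population. Without the last assumption, extra accounts can make an entrant look less suspicious. The optimal rule in that case remains open.

# Technical Appendix

## S.1 Congestion Sorting

*Proof of Lemma 1.* Under $\mathbb P_C$ there are fewer than $M$ rivals, so $\ell<\infty$.

Consider a decreasing list of $j$ observed scores. If $j<L$, its density under $\mathbb P_D$ is $j!\,\pi_j=G^{(j)}(0)$. If $j=L$ and the last score is $t$, its density is

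$$
\sum_{n\ge L}\pi_n\frac{n!}{(n-L)!}\,t^{n-L}=G^{(L)}(t).
$$

Under $\mathbb P_C$ the number of rivals has generating function $G'/\bar n$, so the corresponding density is $G^{(j+1)}(t)/\bar n$. For $j<M$, this is positive whenever $G^{(j)}(t)$ is, because the support of $\pi$ is an interval. This proves the likelihood-ratio identity. Given the scores, the records have the same conditional law under both measures, so including them leaves the ratio unchanged.

Adding a rival weakly raises both $j$ and $t$, and $t>0$ requires $j=L$. It suffices to prove monotonicity in $j$ at $t=0$, and in $t$ at $j=L$.

At $t=0$, congestion is zero below the support of $\pi$. It equals $\bar n\,w_j/w_{j+1}$ on the support below $M$, and it is infinite from $M$ onward. Log-concavity of $w$ makes this sequence nondecreasing.

For $j=L\ge M$, congestion is infinite for all $t$. For $j=L<M$, we need the known log-concavity of $G^{(L)}$ (see Gurvits, 2009), which can be checked directly. For $t<t'$,

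$$
\begin{aligned}
&G^{(L)}(t')G^{(L+1)}(t)-G^{(L)}(t)G^{(L+1)}(t')\\
&\quad=\sum_{0\le i<m}\frac{\big(w_{L+m}w_{L+i+1}-w_{L+i}w_{L+m+1}\big)\big((t')^mt^i-t^m(t')^i\big)}{i!\,m!}\ \ge\ 0,
\end{aligned}
$$

since both factors in each numerator are nonnegative. ∎

## S.2 Balanced Schedules

*Proof of Lemma 2.* Helly's selection theorem and bounded convergence give a minimizer $y$.

For $z\le0$ we have $h(z,u)=-Q(u)\le0$, and for $z\ge1$ we have $h(z,u)\ge0$. Clipping a schedule to $[0,1]$ therefore weakly lowers the objective. Thus $y$ is also a minimizer among all bounded nondecreasing real functions.

Perturbing $y$ by $\epsilon\mathbf 1_{(u,1)}$ with $\epsilon\downarrow0$ gives $A(u)\ge0$.

If $g$ is bounded and Lipschitz, then $y+\epsilon g(y)$ is nondecreasing for all small $|\epsilon|$. Hence $\int_0^1 g(y(s))h(y(s),s)\,ds=0$. Approximating indicators pointwise gives

$$
\int_{\{y>c\}}h(y(s),s)\,ds=0\qquad\text{for every real }c. \tag{S.1}
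$$

Taking $c=-1$ gives $A(0)=0$. Subtracting the case $c=0$ gives $\int_{\{y=0\}}Q=0$, so $y>0$ throughout $(0,1)$.

Finally, suppose $u<u'$ and $y(u)<y(u')$. The set $\{y>y(u)\}$ is an upper interval whose left endpoint lies in $[u,u']$. By (S.1), $A$ vanishes at that endpoint. So $u$ and $u'$ cannot lie in the same component of $\{A>0\}$. ∎

## S.3 Construction of the Priority Lottery

We first construct the lottery for a single pool, rescaled to $(0,1)$.

**Lemma S.1 (Weights for one pool).** *Let $\xi:[0,1]\to[0,1]$ be continuous and nondecreasing. Let $z:[0,1]\to[0,\infty)$ be continuous and strictly increasing. Suppose $A(u)=\int_u^1(\xi-z)$ is positive on $(0,1)$ and $A(0)=0$. Then there are a continuous, strictly increasing CDF $B$ on $[0,1]$ and a function $\psi:(0,1)\to(0,\infty)$ such that*

$$
\int_0^1B(s)^{\psi(u)}\,du=s\quad\text{for all }s\in[0,1],\qquad \int\xi\,d\big(B^{\psi(u)}\big)=z(u)\quad\text{for all }u\in(0,1),
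$$

*and $\psi/z$ is nondecreasing.*

*Proof.* Let $U$ be uniform on $(0,1)$. Let $\varepsilon$ be independent of $U$, with CDF $\exp(-e^{-x})$. For a measurable $b:(0,1)\to\mathbb R$, the variable $b(U)+\varepsilon$ has CDF

$$
C_b(x)=\int_0^1\exp\big(-e^{\,b(u)-x}\big)\,du,
$$

which is strictly increasing and 1-Lipschitz. Put $W_b(\beta)=\mathbb E\,\xi(C_b(\beta+\varepsilon))$. Bounded convergence shows that

$$
b^n\to b\text{ pointwise and }\beta_n\to\beta\quad\Longrightarrow\quad W_{b^n}(\beta_n)\to W_b(\beta). \tag{S.2}
$$

We seek a nondecreasing $b$ with $W_b(b(u))=z(u)$ for all $u$.

*Step 1: finitely many cells.* Divide $(0,1)$ into $n$ equal cells. Identify $b\in\mathbb R^n$ with the corresponding step function, and define

$$
\Psi(b)=\max_S\ \mathbb E\big[(b(U)+\varepsilon)\,\xi(S)\big]-\int_0^1bz.
$$

The maximum is over all couplings of $(U,\varepsilon)$ with a uniform variable $S$. By the rearrangement inequality, it is attained at $S=C_b(b(U)+\varepsilon)$.

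As a maximum of affine functions, $\Psi$ is convex. The maximizing coupling supplies a subgradient whose $i$th coordinate is

$$
\frac1nW_b(b_i)-\int_{(i-1)/n}^{i/n}z. \tag{S.3}
$$

By (S.2), this subgradient is continuous in $b$. Hence $\Psi$ is differentiable and (S.3) is its gradient.

Adding a constant to $b$ leaves $\Psi$ unchanged, because $A(0)=0$. Sorting the coordinates of $b$ in increasing order preserves the first term of $\Psi$ and weakly raises $\int bz$. It therefore suffices to minimize over sorted vectors with $b(1/2)=0$.

For sorted $b$, the coupling $S=U$ gives

$$
\Psi(b)\ge\sum_{i=1}^{n-1}(b_{i+1}-b_i)\,A(i/n)-\mathbb E|\varepsilon|.
$$

Every $A(i/n)$ in this sum is positive, and $\Psi(0)\le\mathbb E|\varepsilon|$. So $\Psi$ has a sorted global minimizer $b^n$ with $b^n(1/2)=0$ and

$$
\sum_{i=1}^{n-1}(b^n_{i+1}-b^n_i)\,A(i/n)\le2\,\mathbb E|\varepsilon|. \tag{S.4}
$$

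The gradient vanishes at $b^n$. That is, $W_{b^n}(b^n(u))$ equals the average of $z$ over the cell containing $u$.

*Step 2: the limit.* For $0<\delta<1/2$, inequality (S.4) bounds $|b^n|$ on $[\delta,1-\delta]$ by $2\,\mathbb E|\varepsilon|/\min_{[\delta,1-\delta]}A$. By Helly's theorem and a diagonal argument, a subsequence converges pointwise on $(0,1)$ to a finite nondecreasing function $b$. Then (S.2) and the continuity of $z$ give $W_b(b(u))=z(u)$ for every $u\in(0,1)$.

Put $\psi=e^b$ and $B(s)=\exp(-e^{-C_b^{-1}(s)})$. The variable $C_b(b(u)+\varepsilon)$ has CDF $B^{\psi(u)}$, and $C_b(b(U)+\varepsilon)$ is uniform. This proves the two identities.

*Step 3: growth of the weights.* For $p>0$, put

$$
\omega(p)=\int\xi\,d(B^p)=\xi(0)+\int(1-B^p)\,d\xi.
$$

This function is nonnegative and concave, so $\omega(p)/p$ is nonincreasing. Since $\psi$ is nondecreasing, $z/\psi=\omega(\psi)/\psi$ is nonincreasing. ∎

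*Proof of Lemma 3.* *Pooled commitments.* On a pool, $y$ is constant, and $A$ is positive inside and zero at both endpoints. We must have $\rho(y)>0$. Otherwise $h\ge0$ on the pool, which would force $A$ to vanish there.

Rescale the pool to $(0,1)$ and apply Lemma S.1 to $\xi(y,\cdot)$ and $z=\rho(y)Q/v_D$. Undo the rescaling, and index the weights by the commitment $a=Q(u)$. Since $z$ is proportional to $a$, this gives parts 1 and 3 on the pool. A uniformly drawn quantile in the pool receives a score that is uniform on the pool.

*Unpooled commitments.* Suppose $u=F(a)\in(0,1)$ and $A(u)=0$. Set $S_a=u$. For $u'<u<u''$, monotonicity of the schedule and of $h$ in its first argument gives

$$
0\le A(u')\le\int_{u'}^uh(y(u),s)\,ds,\qquad 0\le A(u'')\le-\int_u^{u''}h(y(u),s)\,ds.
$$

Divide by the interval lengths and let $u',u''\to u$. This gives $h(y(u),u)=0$, which is part 3. Part 2 also follows, because the score assignment preserves Lebesgue measure on each pool and is the identity elsewhere.

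*Part 4 for $a'<1$.* If $F(a)$ and $F(a')$ share a pool, then $\psi(a')\ge(a'/a)\psi(a)$, which gives the inequality. Otherwise there is a number $s_0$ with $S_a\le s_0\le S_{a'}$ almost surely. For each $s$, either $H(s\mid a')=0$ or $H(s\mid a)=1$, and the inequality again holds.

*Endpoints.* Set $S_0=0$. Part 3 holds at $a=0$ because $\xi(0,\cdot)=0$.

By what we have proved, $S_a$ is stochastically increasing in $a$. Define the law of $S_1$ as its weak limit as $a\uparrow1$. Part 3 passes to the limit by uniform continuity of $\xi$ and $\rho$ on their compact domains of use. Part 4 passes to the limit at continuity points of $H(\cdot\mid1)$, and then to all $s$ by right-continuity. ∎

## S.4 Complete Proof of the Optimal Rule

*Proof of Theorem 4.* Fix a balanced schedule and the scores from Lemma 3. The multiplier $\lambda^*(u)=1/q(y(u))$ is finite, nonnegative, and nonincreasing on $(0,1]$.

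**Weak-duality certificate.** At the designated profile, rival scores are independent and uniform. Let $U_C(a)$ and $U_D(a)$ be the payoffs of a user and of the entrant from a single account of size $a>0$. Lemma 3 gives $U_D(a)=0$. Rule (6) serves only on $\mathcal E(S_a)$, so (3) yields

$$
U_C(a)\le\mathbb E\,\Gamma(\lambda,S_a)+a\,\Delta(\lambda)\qquad\text{for every }\lambda\ge0. \tag{S.5}
$$

Equality holds at $\lambda=\lambda^*(F(a))$. To see this, put $q=q(y(F(a)))$. By (5), the rule refunds when $\ell<q$ and retains when $\ell>q$. On $\mathcal E(S_a)$, it serves when $\ell<\gamma q$ and withholds when $\ell>\gamma q$. At a finite cutoff, the relevant coefficient in (3) is zero. On $\{\ell=\infty\}$, either $\lambda=0$, or the rule retains and withholds. Every term of (3) is thus maximized.

Now draw $a\sim F$. The score $S_a$ either equals $F(a)$ or lies in the same pool, so $\lambda^*(F(a))=\lambda^*(S_a)$ almost surely. Since $S_a$ is uniform, surplus equals

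$$
\bar n\int_0^1U_C(a)\,dF(a)=\bar n\int_0^1\big[\Gamma(\lambda^*(u),u)+Q(u)\Delta(\lambda^*(u))\big]\,du=J(\lambda^*).
$$

Proposition 8 shows that the pair is admissible, so $V_L\ge J(\lambda^*)$. Proposition 7 gives $V_L\le J(\lambda)$ for every nonincreasing $\lambda$. This proves (7) and both attainment claims.

**Incentive compatibility and individual rationality.** Let $0<a<a'\le1$ and $\lambda=\lambda^*(F(a'))$. Inequality (S.5) holds at $a$ and is an equality at $a'$. Therefore

$$
U_C(a')-U_C(a)\ge(a'-a)\Delta(\lambda)+\big[\mathbb E\,\Gamma(\lambda,S_{a'})-\mathbb E\,\Gamma(\lambda,S_a)\big]. \tag{S.6}
$$

The first term is nonnegative. So is the second, because $\Gamma(\lambda,\cdot)$ is nondecreasing and $S_{a'}$ stochastically dominates $S_a$. If $\Delta(\lambda)>0$, the first term is positive.

If $\Delta(\lambda)=0$, then $\lambda\ell\le1$ almost surely under $\mathbb P_C$. Hence $v_C-\lambda v_D\ell\ge v_C-v_D>0$. A user faces at least $k$ rivals with positive probability, so $\Gamma(\lambda,\cdot)$ is strictly increasing. For $a'<1$, part 1 of Lemma 3 shows that $S_a$ and $S_{a'}$ have different laws. The second term of (S.6) is then positive.

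So $U_C$ is nondecreasing on $(0,1]$ and strictly increasing on $(0,1)$. The equality case of (S.5) also gives $U_C(a)\ge0=U_C(0)$. Thus $U_C$ is strictly increasing on $[0,1]$.

By Proposition 8, a portfolio with total $a\le\kappa$ yields at most $U_C(a)$. This is at most $U_C(\kappa)$, and strictly less if $a<\kappa$. The same proposition shows that staying out is a best response for the entrant. ∎

## S.5 Holdback in the Uniform Benchmark

*Proof of Proposition 6.* Here $\ell=Kt/(K-1)$, where $t$ is the highest rival score. Leniency $y$ corresponds to the score cutoff $c=(K-1)q(y)/K$, and

$$
\xi(y,u)=\min\{u,\gamma c\}^K,\qquad \rho(y)=1-\min\{1,c\}^K.
$$

*Part 1.* Take the constant cutoff $c=(1-\theta)^{1/K}$. The hypothesis says that $\gamma c\ge1$. Hence $h=v_Du^K-\theta u$ and

$$
A(u)=\frac{v_D\,(u^2-u^{K+1})}{K+1}.
$$

The schedule is balanced with the single pool $(0,1)$, so Theorem 4 applies. The unit is allocated almost surely. Each of the $K$ users commits $1/2$ on average and forfeits with probability $1-c^{K-1}$, whatever her commitment. This gives the stated surplus.

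*Part 2.* Suppose an optimal pair allocates almost surely. In the notation of the proof of Proposition 7, this means $X=\mathbf 1\{t<S\}$ almost surely. Take any balanced schedule, with cutoffs $c(u)$ and multiplier $\lambda^*$.

The pair attains $J(\lambda^*)$, so the inequality in (3) must be tight for almost every type. This requires $t\le\gamma c(U)$ almost surely on $\{t<S\}$. The variable $t$ has full support and is independent of $(U,S)$. Hence $S\le\gamma c(U)$ almost surely. For every $u\in(0,1)$,

$$
u\le\mathbb P\big(c(U)\le c(u)\big)\le\mathbb P\big(S\le\gamma c(u)\big)\le\gamma c(u).
$$

It follows that $h(y(u),u)/u=v_Du^{K-1}-\rho(y(u))$, which is strictly increasing in $u$. Since $A(0)=0$, this function changes sign once, from negative to positive. Thus $A>0$ on $(0,1)$ and $c$ is constant.

Now $A(0)=0$ gives $1-c^K=\theta$, and the displayed inequality gives $\gamma c\ge1$. Together these imply $\theta+\gamma^{-K}\le1$, which proves part 2.

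*Part 3.* Suppose an admissible pair allocates almost surely. Then $X=\mathbf 1\{t<S\}$ almost surely under $\mathbb P_C$. The same holds under $\mathbb P_D$, because $\ell$ is finite. An entrant that copies a randomly drawn user is served with probability $\mathbb ES^K=1/(K+1)$, and it forfeits at most $1/2$ on average. Admissibility forces $\theta\le1$.

Conversely, let $\theta\le1$. Apply Lemma S.1 with $\xi(s)=s^K$ and $z(u)=2u/(K+1)$, and treat the endpoints as in Lemma 3. Serve the strictly highest score and retain every commitment. Against full commitment, a single entrant account of size $a$ earns $(\theta-1)a\le0$. Additional accounts weakly lower each account's payoff. The pair is therefore admissible, and it allocates almost surely.

*Part 4.* Part 1 applies for large $K$ and gives $V_1\to v_C-v_D$. The local optimum has surplus

$$
V^{\rm loc}=K\int_0^1\Big[v_C\min\{a,\gamma q_R(a)\}^{K-1}-a\big(1-q_R(a)^{K-1}\big)\Big]\,da.
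$$

The bracket is a user's payoff and lies between $0$ and $v_Ca^{K-1}$. After the substitution $a=e^{-z/K}$, the integrand is dominated by $v_Ce^{-z}$ on $(0,\infty)$.

If $z>\ln v_D$, equation (8) gives $q_R^K\to1-v_De^{-z}>0$. The bracket then tends to $(v_C-v_D)e^{-z}$.

If $z<\ln v_D$, equation (8) gives $(\gamma q_R)^K\to1/v_D<e^{-z}$ and $q_R^{K-1}\to0$. The bracket then tends to $\gamma-1$.

By dominated convergence,

$$
V^{\rm loc}\to(\gamma-1)\ln v_D+\frac{v_C-v_D}{v_D}=(v_C-v_D)\,\frac{1+\ln v_D}{v_D}.
$$

Dividing the two limits proves part 4. ∎
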